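\documentclass[12pt]{elsarticle}
\journal{}
\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \let\@oddfoot\@empty
 \let\@evenfoot\@empty
}
\makeatother

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box\hspace{2mm}$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill $\boxtimes\hspace{2mm}$\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\harm}{\mathsf{harm}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\infl}{\mathsf{infl}}
\newcommand{\err}{\mathsf{err}}

\begin{document}

\begin{frontmatter}
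\title{The Smallest Responsibility Gap of Monotone Sequential Mechanisms without Influential Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accountable can a voting procedure be made? The article answers this question asymptotically for monotone rules in which every vote has vanishing influence, even when the order of voting is chosen adaptively. Suppose that each agent casts one vote, the votes are independent and unbiased, and the harmful outcome has probability $p$. Then, with probability at least $p^2-o(1)$, harm occurs and no agent is counterfactually responsible for it. An explicit fixed-order mechanism attains this bound with a vanishing probability of diffusion of responsibility. If somebody must answer for either outcome, then the smallest possible gap tends to one half of all decisions. Sharp bounds on the gap are also obtained for agents with several votes and for two infinite families of biases.
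\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

When a collective decision causes harm, one would like to name a single participant who could have prevented it. A decision-making mechanism can defeat this wish in two ways. There might be no such participant, which is called a {\em responsibility gap}. There might also be several, which is called {\em diffusion of responsibility}. Jiang and Naumov~\cite{jn25} separate three questions about mechanisms that avoid these defects: whether they exist, how to verify them, and how to design them.

The known answers to the first question often involve dictators. Braham and van Hees~\cite{bh18} showed that, in the discursive dilemma, only dictatorial procedures avoid both gaps and what they call fragmentation of responsibility. Duijf and Van De Putte~\cite{dp22} characterised the criteria-based procedures without gaps. Naumov and Tao~\cite{nt25gap} proved that a perfect information mechanism with two outcomes always has an agent responsible for its outcome if and only if it is an {\em elected dictatorship}: on every decision path, some agent gets the power to force either outcome. They also proved that, if agents act one at a time under perfect information, then avoiding diffusion for all outcomes requires an elected dictatorship~\cite{nt25diff}.

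The second question is about computation. Shi~\cite{s24} observed that a gap can be detected in polynomial time when the mechanism is given as a tree. For sequential mechanisms given by Boolean formulae, Jiang and Naumov~\cite{jn25} showed that the absence of a gap is $\Pi_3$-complete, while the absence of diffusion and the absence of both defects are $\Pi_2$-complete.

The third question, how to eliminate or at least minimise the gap and the diffusion, is left open in~\cite{jn25}. It belongs to the programme of responsible mechanism design proposed by Naumov~\cite{n26}. Recently, Mohsen and Naumov~\cite{mn26} gave an algorithm that, whenever possible, redistributes control over decisions so that a prescribed number of agents answer for each harmful outcome. Their redistribution places no limit on the power of an individual agent.

These results concern guarantees that hold under every action profile. A designer who is unwilling to concentrate power also needs to know how {\em rare} the gap and the diffusion can be made, and by which procedure. We determine this for monotone voting rules without influential voters.

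\subsection{Responsibility in a Roll-Call Vote}

Suppose that a safety board consisting of Ann, Bob, and Carol decides by majority whether to approve a device that happens to be faulty. They vote aloud in alphabetical order. We write 1 for a vote to block the device and 0 for a vote to approve it. The harmful outcome is approval.

We use the notion of responsibility from~\cite{jn25}, which is based on the principle of alternative possibilities discussed by Frankfurt~\cite{f69}. An agent is {\em counterfactually responsible} if the harm occurred although, at some moment, she had a strategy that would have prevented it whatever the others did afterwards.

\begin{table}[ht]
\centering
\begin{tabular}{ccc|l}
\toprule
Ann & Bob & Carol & Responsible agents\\
\midrule
0&0&0& none (gap)\\
0&0&1& none (gap)\\
0&1&0& Carol\\
1&0&0& Bob and Carol (diffusion)\\
\bottomrule
\end{tabular}
\caption{Harmful profiles of the Majority mechanism}
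\label{table:majority}
\end{table}

Table~\ref{table:majority} lists the harmful profiles. To measure the defects, assume for now that the votes are independent and {\em fair}, meaning that 0 and 1 are equally likely. Then harm has probability $1/2$, the gap has probability $1/4$, and diffusion has probability $1/8$. A larger board does worse. Under majority rule, somebody can be responsible only if the blocking side falls exactly one vote short, and the probability of this tends to zero. Thus, in a large board, almost all harm falls into the gap.

\subsection{Two Ways to Close the Gap}\label{two ways section}

The simplest remedy is to let Ann decide alone. The {\em influence} of a vote, also known as its Penrose--Banzhaf power, is the probability that changing this vote alone changes the outcome. Under Ann's dictatorship, her vote has influence 1.

There is also a remedy in which all influences are small. Form $w2^w$ committees, each with $w$ ordinary members and a chair, and appoint a president. The ordinary members vote first, then the chairs, then the president. Call a committee {\em open} if all its ordinary members voted 0. In the {\em Lottery mechanism}, the vote of the chair of the first open committee is the decision. If no committee is open, then the president's vote is the decision.

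If harm occurs, then the selected agent is responsible. No ordinary member is, because all chairs and the president might vote 0 after her. No other agent is, because her vote is ignored. Hence, there is neither gap nor diffusion. Harm has probability $1/2$. The influences of an ordinary member, a chair, and the president are at most $2^{1-w}$, $2^{-w}$, and $e^{-w}$, respectively. So an elected dictatorship need not have any influential voter.

The Lottery mechanism has a different flaw. An ordinary member who switches from ``approve'' to ``block'' might pass the decision from a strict chair to a lenient one and thereby cause the approval. A rule is {\em monotone} if this cannot happen. Monotonicity is what guarantees that a sincere vote never backfires.

\subsection{The Endorsement Mechanism}

Let us keep the committees, drop the president, and approve the device if at least one committee, including its chair, approves it unanimously. Again, all ordinary members vote before the chairs. We call this the {\em Endorsement mechanism}. Its rule is the dual of the ``tribes'' function of Ben-Or and Linial~\cite{bl85}. It is monotone, and all influences are at most $2^{-w}$.

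The only chair who can be responsible is the chair of the last open committee. She is responsible if she approves after the chairs of all other open committees have blocked. Ordinary members are almost never responsible. Choose the number of committees so that the probability of harm tends to $1/2$ as $w$ grows. As we will see, the probability of diffusion then tends to 0 and that of the gap tends to $1/4$, see Table~\ref{table:compare}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\toprule
Mechanism & Monotone & Small influences & Harm & Gap\\
\midrule
Dictatorship & yes & no & $1/2$ & $0$\\
Lottery & no & yes & $1/2$ & $0$\\
Majority & yes & yes & $1/2$ & $1/2$\\
Endorsement & yes & yes & $1/2$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{Limiting probabilities for a large number of fair votes}
\label{table:compare}
\end{table}

One might hope to do better with a more elaborate monotone rule, or with a moderator who picks each speaker after hearing the previous votes. Our main result is that, in the limit, neither of these helps.

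\subsection{Contribution and Outline}

All four results below concern monotone mechanisms with independent votes. The order of voting may be adaptive. We write $p$ for the probability of harm, and $o(1)$ for a term that tends to zero with the largest influence, uniformly in the number of agents, the rule, and the order. Integers $r\ge 2$ and $k\ge 1$ are fixed.

\begin{enumerate}
\item If each agent has at most $k$ votes and each vote is 1 with probability at least $1/r$, then the gap has probability at least $p^{r^k}-o(1)$. This is sharp when each vote is 1 with probability exactly $1/r$ (Theorem~\ref{gap theorem}).
\item If each agent has one vote, which is 1 with probability $1-1/r$, then the least limiting probability of the gap is
$$\frac{rp-1+(1-p)^r}{r-1}.$$
The Endorsement mechanism attains it with vanishing diffusion, so it minimises both defects at once (Theorem~\ref{gap and diffusion theorem}). For fair votes, the value is $p^2$: given that harm occurs, the chance that nobody is responsible is asymptotically at least the chance of the harm itself.
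\item In the setting of item~2, diffusion cannot be removed completely. If it never occurs and harm is possible, then $p=1-o(1)$ (Theorem~\ref{diffusion theorem}).
\item If each agent has one fair vote and, as in~\cite{nt25gap}, responsibility is sought for both outcomes, then nobody is responsible with probability at least $1/2-o(1)$. The constant $1/2$ is sharp (Theorem~\ref{two-sided theorem}).
\end{enumerate}

The lower bounds come from one inequality about monotone functions (Theorem~\ref{intervention theorem}). In its simplest case, an observer reads fair bits in any adaptive order, stops at will, and overwrites one unread bit. If a monotone event has probability $p$ and small influences, then the observer cannot bring its probability below $p^2-o(1)$.

Several works on Boolean functions are close to this inequality. Lichtenstein, Linial, and Saks~\cite{lls89} studied a player who overwrites bits as they are revealed. They asked how much such a player can always achieve, while we need a limit on what she can ever achieve. The ``It Ain't Over Till It's Over'' theorem of Mossel, O'Donnell, and Oleszkiewicz~\cite{moo10}, sharpened by Eldan, Wigderson, and Wu~\cite{eww22}, concerns bits revealed in a random order while a small fraction of them remains hidden. Responsibility depends on a designed order and on the very last votes. For a fixed order, the events that individual agents can prevent harm are increasing, and Gladkov's extension~\cite{g23} of the Harris inequality~\cite{h60} limits how often exactly one of many such events occurs. It does not force a gap when several of them usually occur together, and under an adaptive order these events need not be increasing. Finally, Kane~\cite{k12} combined monotone addressing with Talagrand's function to get a monotone function of small decision tree depth that is far from depending on few variables. Our inequality limits how well any monotone function with small influences can imitate addressing.

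Sections~\ref{functions section} and~\ref{setting section} give the definitions. Sections~\ref{noise section} to~\ref{intervention section} prove the inequality. Sections~\ref{gap section} to~\ref{both section} derive the four results, and Section~\ref{conclusion section} lists what remains open.

\section{Technical Results}

\subsection{Functions and Agendas}\label{functions section}

Votes are Boolean, but the proofs also use variables with values in the set $[r]=\{0,\dots,r-1\}$, where $r\ge 2$. Let $V$ be a finite set of variables. A {\em profile} is an element of $[r]^V$. Profiles are ordered coordinatewise. A function on profiles is {\em monotone} if it is non-decreasing or non-increasing.

A {\em partial profile} $\sigma$ assigns values to some of the variables. The remaining variables are {\em free} in $\sigma$. For a function $u$ on profiles, $u_\sigma$ is the function of the free variables obtained by substituting $\sigma$. For a profile $x$, by $x[\sigma]$ we denote the profile obtained by overwriting $x$ with $\sigma$. For a variable $v$, let
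$$\partial_v u=u_{v=0}-u_{v=r-1}.$$
Under a product distribution on profiles, the {\em influence} of $v$ on a $\{0,1\}$-valued function $u$ is $\Prob(\partial_v u\ne 0)$. When $r>2$, we use this notion only for monotone functions.

An {\em agenda} $\pi$ maps each partial profile that has a free variable to one of its free variables. Let $N=|V|$. The {\em history} of a profile $x$ is the sequence $\sigma_0,\dots,\sigma_N$, where $\sigma_0$ is empty and $\sigma_{t+1}$ extends $\sigma_t$ by giving the variable $\pi(\sigma_t)$ its value from $x$. Thus, $\sigma_N=x$. If a partial profile $\sigma$ occurs in some history, then it occurs in the history of $x$ exactly when $x$ extends $\sigma$. Hence, under a product distribution, conditioning on $\sigma_t$ does not change the joint distribution of the free variables. Submartingales and stopping times always refer to the filtration generated by the history.

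\subsection{Formal Setting}\label{setting section}

\begin{definition}\label{mechanism definition}
A mechanism is a tuple $M=(n,\mathbf{v},\gamma,\pi)$, where
\begin{enumerate}
\item $n\ge 1$ is the number of agents,
\item $\mathbf{v}_1,\dots,\mathbf{v}_n$ are disjoint nonempty finite sets of Boolean variables, the ``votes'' of the agents, whose union is denoted by $V$,
\item $\gamma:\{0,1\}^V\to\{0,1\}$ is the deontic constraint; a profile $x$ is ``harmful'' if $\gamma(x)=0$,
\item $\pi$ is an agenda on $V$.
\end{enumerate}
The mechanism is monotone if $\gamma$ is non-decreasing.
\end{definition}

A {\em strategy} of agent $i$ prescribes a value of the vote $\pi(\sigma)$ for each partial profile $\sigma$ such that $\pi(\sigma)\in\mathbf{v}_i$. Agent $i$ {\em can prevent harm} at $\sigma$ if she has a strategy such that every completion of $\sigma$ that follows the agenda and this strategy satisfies $\gamma$. In particular, at a complete profile $x$, each agent can prevent harm exactly when $\gamma(x)=1$.

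\begin{definition}\label{responsibility definition}
An agent is {\bf\em responsible} under a profile $x$ if $x$ is harmful and the agent can prevent harm at some element of the history of $x$.
\end{definition}

The mechanisms of~\cite{jn25} are those whose agenda asks for all votes of agent 1, then all votes of agent 2, and so on. We call them {\em fixed-order} mechanisms. For them, Definition~\ref{responsibility definition} agrees with the one in~\cite{jn25}, because a strategy that works at some moment of a harmful history gives an action that works at the start of the agent's turn. Our lower bounds hold for all agendas. Our constructions have a fixed order.

\begin{lemma}\label{prevent lemma}
In a monotone mechanism, agent $i$ can prevent harm at $\sigma$ iff $\gamma(y)=1$ for every profile $y$ that extends $\sigma$ and assigns 1 to all votes of $i$ that are free in $\sigma$.
\end{lemma}
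\begin{proof}
$(\Leftarrow):$ Use the strategy that always votes 1.

\noindent$(\Rightarrow):$ Take such a profile $y$. Starting from $\sigma$, let agent $i$ follow her strategy and let all other votes be as in $y$. The resulting profile $y'$ satisfies $y'\le y$ and $\gamma(y')=1$. Thus, $\gamma(y)=1$.
\end{proof}

Suppose that each agent has one vote. We call a time $t<N$ an {\em opportunity} if $\gamma$ is identically 1 on the profiles that extend $\sigma_t$ and assign 1 to $\pi(\sigma_t)$.

\begin{lemma}\label{opportunity lemma}
In a monotone mechanism with one vote per agent,
\begin{enumerate}
\item an agent is responsible under a harmful profile iff her turn is an opportunity,
\item a profile is harmful with no responsible agent iff its history has no opportunity.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be harmful and let the agent be able to prevent harm at $\sigma_t$. Her vote is free in $\sigma_t$, since otherwise Lemma~\ref{prevent lemma} gives $\gamma(x)=1$. The condition of that lemma remains true as other votes are cast, so her turn is an opportunity. The converse is immediate. Item~2 follows from item~1 and the observation that, if $\gamma(x)=1$, then time $N-1$ is an opportunity by monotonicity.
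\end{proof}

From now on, each mechanism comes with a distribution under which the votes are independent and $\Prob(x_v=1)=q_v$.

\begin{definition}
By $\harm(M)$ we denote the probability that the profile is harmful. By $\gap(M)$ we denote the probability that it is harmful and no agent is responsible. By $\diff(M)$ we denote the probability that at least two agents are responsible. By $\infl(M)$ we denote the largest influence of a vote on $\gamma$.
\end{definition}

\begin{definition}
For $p\in(0,1)$, a {\bf\em $p$-sequence} is a sequence of monotone mechanisms $M_1,M_2,\dots$ such that $\harm(M_j)\to p$ and $\infl(M_j)\to 0$.
\end{definition}

The error term in our lower bounds is
$$\err_m(\delta)=\frac{50\,m^5}{(\ln(1/\delta))^{1/3}},\qquad 0<\delta<1.$$
We have not tried to optimise it.

\subsection{Noisy Influences}\label{noise section}

Let us first explain the plan for the case of one fair vote per agent. Let $h=1-\gamma$ and let $\bar x$ be the profile opposite to $x$. Consider the quantity $A(h)=\E[h(x)h(\bar x)]$. If $v$ is the first vote, then
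$$\frac{A(h_{v=0})+A(h_{v=1})}{2}-A(h)=\frac12\,\E[\partial_vh(y)\,\partial_vh(\bar y)]\ge 0$$
by monotonicity. The same holds at each later step, so $A(h_{\sigma_t})$ is a submartingale. It vanishes at an opportunity, because one of two opposite profiles assigns 1 to the next vote. Stopping at the first opportunity gives $\gap(M)\ge A(h)$.

If $h(x)$ and $h(\bar x)$ were independent, this would be the bound $p^2$. They need not be: under majority rule, $A(h)=0$. We therefore start with two independent profiles and make them nearly opposite in a variable only when that variable begins to gain influence. Each such switch has a cost. In this section, we find a threshold for switching at which the total cost is small. The tools are noise stability~\cite{bks99,o14} and an elementary form of hypercontractivity~\cite{b70}. For a random order, hypercontractivity was used to control the influences along a history in~\cite{eww22}.

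Until the end of Section~\ref{intervention section}, profiles are uniformly distributed on $[r]^V$. Fix $\eps\in(0,1/2]$ and put
$$\rho=1-\eps,\qquad \eta=\frac{\eps}{4r}.$$
Identify $[r]$ with the integers modulo $r$ and let $\omega$ be a primitive $r$-th root of unity. For $U\subseteq V$, each real function $u$ on $[r]^U$ has a Fourier expansion $u(y)=\sum_{\xi\in[r]^U}\hat u(\xi)\omega^{\xi\cdot y}$. Let $|\xi|$ be the number of nonzero coordinates of $\xi$. Define
\begin{equation}\label{norm}
\|u\|^2=\sum_\xi\rho^{|\xi|}|\hat u(\xi)|^2=\E[u(y)u(y')],
\end{equation}
where $y$ is uniform and $y'$ is obtained by resampling each coordinate of $y$ independently with probability $\eps$. This norm comes from an inner product, and $\|u\|^2\le\E[u^2]$. By $\E_a$ we denote the average over $a\in[r]$.

\begin{lemma}\label{norm lemma}
Let $u$ be a real function on $[r]^U$, let $v\in U$, and write $u_a$ for $u_{v=a}$. Then
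\begin{enumerate}
\item $\|u_a\|^2\le 2r\|u\|^2$ for each $a\in[r]$,
\item $\|\partial_vu\|^2\le \frac{2r}{\eps}\left(\E_a\|u_a\|^2-\|u\|^2\right)$,
\item $\|u\|^{2(1-\eta)}\le\E_a\|u_a\|^{2(1-\eta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar u=\E_au_a$. Conditioning in~\eqref{norm} on whether $v$ is resampled,
\begin{equation}\label{norm split}
\|u\|^2=\rho\,\E_a\|u_a\|^2+\eps\|\bar u\|^2.
\end{equation}
Item~1 follows because $\rho\ge 1/2$. For item~2, equation~\eqref{norm split} gives
\begin{align*}
\E_a\|u_a\|^2-\|u\|^2&=\eps\,\E_a\|u_a-\bar u\|^2\\
&\ge\frac{\eps}{r}\left(\|u_0-\bar u\|^2+\|u_{r-1}-\bar u\|^2\right)\ge\frac{\eps}{2r}\|\partial_vu\|^2.
\end{align*}

For item~3, put $z_a=\|u_a\|$. We may assume that $u\ne0$ and, after scaling, that $\E_az_a^2=1$. Let $s=1-(\E_az_a)^2$ be the variance of $z_a$. By~\eqref{norm split} and the triangle inequality, $\|u\|^2\le 1-\eps s$. Hence,
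$$\|u\|^{2(1-\eta)}\le 1-(1-\eta)\eps s\le 1-\eps s/2.$$
If $a\ne b$, then $(z_a+z_b)^2\le 2(z_a^2+z_b^2)\le 2r$. Thus,
$$\E_az_a^4-1=\frac12\,\E_a\E_b\left[(z_a-z_b)^2(z_a+z_b)^2\right]\le 2rs.$$
For each $z>0$, we have $z^{-2\eta}\ge 1-\eta\ln z^2\ge 1-\eta(z^2-1)$. So $z^{2(1-\eta)}\ge z^2-\eta(z^4-z^2)$, which is also true for $z=0$. Therefore,
$$\E_az_a^{2(1-\eta)}\ge 1-2r\eta s=1-\eps s/2,$$
and item~3 follows.
\end{proof}

Fix a function $h:[r]^V\to\{0,1\}$ and an agenda $\pi$. Define the {\em noisy influence} of variable $v$ at time $t$ by
\begin{equation}\label{W}
W_v(t)=
\begin{cases}
\|\partial_vh_{\sigma_t}\|^2 & \text{if $v$ is free in $\sigma_t$},\\
W_v(t-1) & \text{otherwise},
\end{cases}
\end{equation}
and let $W_v^*=\max_{t\le N}W_v(t)$.

\begin{lemma}\label{threshold lemma}
For each $\delta\in(0,1)$, there is $\theta\in[\delta,\sqrt\delta]$ such that
$$\theta\sum_{v\in V}\Prob(W_v^*>\theta)\le\frac{48r^2}{\eps^2\ln(1/\delta)}.$$
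\end{lemma}
\begin{proof}
We bound the final values of the noisy influences first and their maxima second.

\begin{claim}\label{final claim}
$\sum_v\E W_v(N)\le 2r/\eps$.
\end{claim}
\begin{proof-of-claim}
By~\eqref{W}, the value $W_v(N)$ equals $W_v(t)$ for the time $t$ at which $\pi(\sigma_t)=v$. So, by item~2 of Lemma~\ref{norm lemma},
$$\sum_v\E W_v(N)=\sum_{t<N}\E\|\partial_{\pi(\sigma_t)}h_{\sigma_t}\|^2
\le\frac{2r}{\eps}\sum_{t<N}\E\left[\|h_{\sigma_{t+1}}\|^2-\|h_{\sigma_t}\|^2\right].$$
The last sum telescopes and is at most 1.
\end{proof-of-claim}

\begin{claim}\label{Doob claim}
$\E W_v^*\le (12r/\eps)\,\E W_v(N)$ for each $v\in V$.
\end{claim}
\begin{proof-of-claim}
The process $Z_t=W_v(t)^{1-\eta}$ is a submartingale. Indeed, if $v$ is free in $\sigma_t$ and $\pi(\sigma_t)\ne v$, apply item~3 of Lemma~\ref{norm lemma} to the function $\partial_vh_{\sigma_t}$ and the variable $\pi(\sigma_t)$. In all other cases, $Z_{t+1}=Z_t$.

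Doob's inequality~\cite[Section~4.4]{d19} states that $\E\max_tZ_t^s\le(\frac{s}{s-1})^s\,\E Z_N^s$ for each nonnegative submartingale and each $s>1$. Take $s=1/(1-\eta)$. Since $\ln(1/\eta)\le(1-\eta)/\eta$,
$$\left(\frac{s}{s-1}\right)^s=\eta^{-1}\cdot\eta^{-\eta/(1-\eta)}\le\frac{e}{\eta}\le\frac{12r}{\eps},$$
which proves the claim.
\end{proof-of-claim}

By the two claims,
$$\int_0^\infty\sum_v\Prob(W_v^*>\theta)\,d\theta=\sum_v\E W_v^*\le\frac{24r^2}{\eps^2}.$$
Note that $\int_\delta^{\sqrt\delta}d\theta/\theta=\frac12\ln(1/\delta)$. Thus, if the inequality of the lemma failed for every $\theta\in[\delta,\sqrt\delta]$, then the displayed integral would exceed $24r^2/\eps^2$.
\end{proof}

\subsection{Coupled Profiles}\label{coupling section}

To cover biased votes and agents with several votes, we replace the two opposite profiles by $m$ cyclically shifted ones. This is a form of antithetic sampling~\cite{hm56}. Fix an integer $k\ge 1$ and a {\em colouring} $c:V\to\{1,\dots,k\}$. Let $m=r^k$.

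\begin{definition}\label{array definition}
For $J\subseteq U\subseteq V$, consider a random array $(X^\ell_v)$ with rows $\ell\in[r]^k$ and independent columns $v\in U$, distributed as follows.
\begin{enumerate}
\item If $v\notin J$, then the entries of column $v$ are independent and uniform.
\item If $v\in J$, then, with probability $\eps$, the entries are independent and uniform. With probability $\rho$, the column is ``cyclic'': $X_v^\ell=a_v+\ell_{c(v)}$ modulo $r$ for a single uniform $a_v\in[r]$.
\end{enumerate}
For $u:[r]^U\to\{0,1\}$, let $\Phi(u,J)=\E\prod_\ell u(X^\ell)$.
\end{definition}

Each row $X^\ell$ is uniform on $[r]^U$, and $\Phi(u,\varnothing)=(\E u)^m$. The next three lemmas describe what happens to $\Phi$ when a variable is read, added to $J$, or overwritten. The first of them resembles the induction step in the proof of the Harris inequality~\cite{h60}.

\begin{lemma}\label{read lemma}
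If $u$ is monotone and $v\in U$, then $\Phi(u,J)\le\E_a\Phi(u_{v=a},J\setminus\{v\})$.
\end{lemma}
\begin{proof}
Condition on all columns other than $v$. Let $S_\ell\subseteq[r]$ be the set of values of $v$ for which $u$ equals 1 on row $\ell$. Each entry $X_v^\ell$ is uniform. Hence, the conditional probability that $X_v^\ell\in S_\ell$ for all $\ell$ is at most $\min_\ell|S_\ell|/r$. By monotonicity, the sets $S_\ell$ are nested. So this minimum is the probability that a single uniform value $a$ belongs to all of them. It remains to average over the other columns.
\end{proof}

\begin{lemma}\label{add lemma}
If $u$ is monotone and $v\in U\setminus J$, then
$$\Phi(u,J)\le\Phi(u,J\cup\{v\})+\frac{m^2}{2}\|\partial_vu\|^2.$$
\end{lemma}
\begin{proof}
The two arrays differ only in the distribution of column $v$. Condition on the other columns, and let $Y^\ell$ be row $\ell$ without its entry in column $v$. Put $f=\partial_vu$. By monotonicity, the value of $u$ on row $\ell$ depends on $X_v^\ell$ exactly when $f(Y^\ell)\ne0$. If this happens for at most one row, then the two conditional expectations coincide, because each entry of the column is uniform in both arrays. Otherwise, they differ by at most 1. The function $f$ takes values either in $\{0,1\}$ or in $\{0,-1\}$. Thus, by the union bound,
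$$\Phi(u,J)-\Phi(u,J\cup\{v\})\le\sum_{\{\ell,\ell'\}}\E[f(Y^\ell)f(Y^{\ell'})],$$
where the sum is over the $\binom m2$ pairs of distinct rows.

Fix such a pair and let $Z=Y^{\ell'}-Y^\ell$ modulo $r$. By Definition~\ref{array definition}, vector $Z$ is independent of $Y^\ell$ and has independent coordinates. A coordinate $Z_w$ is uniform if $w\notin J$. If $w\in J$, then it is the constant $\ell'_{c(w)}-\ell_{c(w)}$ with probability $\rho$ and is uniform otherwise. In both cases, $|\E\,\omega^{jZ_w}|\le\rho$ for each nonzero $j\in[r]$. Therefore,
$$\E[f(Y^\ell)f(Y^{\ell'})]=\sum_\xi|\hat f(\xi)|^2\,\E\,\omega^{\xi\cdot Z}\le\sum_\xi\rho^{|\xi|}|\hat f(\xi)|^2=\|f\|^2,$$
and the lemma follows.
\end{proof}

\begin{lemma}\label{overwrite lemma}
Let $\beta$ be a partial profile whose domain $B\subseteq J$ consists of variables of pairwise different colours. Then $\Phi(u,J)\le\E u_\beta+k\eps$.
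\end{lemma}
\begin{proof}
With probability at least $1-k\eps$, all columns in $B$ are cyclic. Condition on this event and on these columns. Since the colours differ, there is a row $\ell$ that agrees with $\beta$ on $B$. The other entries of this row are still independent and uniform. The product in Definition~\ref{array definition} is at most $u(X^\ell)$, whose conditional expectation is $\E u_\beta$.
\end{proof}

\subsection{The Intervention Inequality}\label{intervention section}

\begin{definition}
For a given agenda and colouring, an {\bf\em intervention} consists of a stopping time $\tau\le N$ and a partial profile $\beta$ determined by $\sigma_\tau$. The domain of $\beta$, which may be empty, must consist of variables that are free in $\sigma_\tau$ and have pairwise different colours.
\end{definition}

\begin{theorem}\label{intervention theorem}
Let $x$ be uniform on $[r]^V$ and let $h:[r]^V\to\{0,1\}$ be a monotone function whose influences are at most $\delta\in(0,1)$. For any agenda, any colouring with $k$ colours, and any intervention $(\tau,\beta)$,
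$$\E\, h(x[\beta])\ge(\E h)^m-\err_m(\delta),\qquad\text{where } m=r^k.$$
\end{theorem}
\begin{proof}
Let $L=\ln(1/\delta)$. If $L<8$, then $\err_m(\delta)>1$ and there is nothing to prove. Otherwise, take $\eps=L^{-1/3}\le1/2$ and choose $\theta$ by Lemma~\ref{threshold lemma}.

Say that variable $v$ is {\em marked} at time $t$ if $W_v(s)>\theta$ for some $s\le t$. Let $K_t$ be the number of variables marked at time $t$, and let $J_t$ be the set of those among them that are free in $\sigma_t$. Put $\Phi_t=\Phi(h_{\sigma_t},J_t)$. Since
$$W_v(0)\le\E[(\partial_vh)^2]\le\delta\le\theta,$$
we have $K_0=0$ and $\Phi_0=(\E h)^m$.

\begin{claim}\label{submartingale claim}
The process $\Phi_t+m^2r\theta K_t$ is a submartingale.
\end{claim}
\begin{proof-of-claim}
Let $J'=J_t\setminus\{\pi(\sigma_t)\}$. By Lemma~\ref{read lemma},
$$\Phi_t\le\E\left[\Phi(h_{\sigma_{t+1}},J')\mid\sigma_t\right].$$
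Consider a variable $v$ that is first marked at time $t+1$. Then $W_v(t)\le\theta<W_v(t+1)$, so $v$ is free in $\sigma_{t+1}$ by~\eqref{W}. By item~1 of Lemma~\ref{norm lemma},
$$\|\partial_vh_{\sigma_{t+1}}\|^2\le 2rW_v(t)\le 2r\theta.$$
The set $J_{t+1}$ is obtained from $J'$ by adding these $K_{t+1}-K_t$ variables. Adding them one at a time, Lemma~\ref{add lemma} gives
$$\Phi(h_{\sigma_{t+1}},J')\le\Phi_{t+1}+m^2r\theta(K_{t+1}-K_t).$$
The first and the last displayed inequalities imply the claim.
\end{proof-of-claim}

\begin{claim}\label{stop claim}
$\E\Phi_\tau\le\E\,h(x[\beta])+k\eps+km^2\theta/2$.
\end{claim}
\begin{proof-of-claim}
Condition on $\sigma_\tau$ and let $B$ be the domain of $\beta$. Each $v\in B\setminus J_\tau$ is free and unmarked, so $\|\partial_vh_{\sigma_\tau}\|^2\le\theta$. There are at most $k$ such variables. By Lemma~\ref{add lemma},
$$\Phi_\tau\le\Phi(h_{\sigma_\tau},J_\tau\cup B)+km^2\theta/2.$$
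By Lemma~\ref{overwrite lemma}, the first term on the right is at most $\E[h(x[\beta])\mid\sigma_\tau]+k\eps$. Now take expectations.
\end{proof-of-claim}

By Claim~\ref{submartingale claim} and optional stopping, $(\E h)^m\le\E\Phi_\tau+m^2r\theta\,\E K_N$. Here $\E K_N=\sum_v\Prob(W_v^*>\theta)$. Thus, by Claim~\ref{stop claim} and the choice of $\theta$,
$$(\E h)^m-\E\,h(x[\beta])\le k\eps+\frac{km^2\theta}{2}+\frac{48m^2r^3}{\eps^2L}.$$
Finally, $\theta\le e^{-L/2}\le\eps$ and $1/(\eps^2L)=\eps$. Since $k,r\le m$, the right-hand side is at most $50m^5\eps=\err_m(\delta)$.
\end{proof}

For example, let $r=2$ and $k=1$, and let $\gamma$ be non-decreasing with influences at most $\delta$ and with $\E\gamma=1-p$. Suppose that an adaptive procedure selects a vote $v$ that has not been cast yet. Apply Theorem~\ref{intervention theorem} to $1-\gamma$ with $v$ overwritten by 1, and to $\gamma$ with $v$ overwritten by 0. The probability that the selected vote is pivotal is then at most
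$$1-p^2-(1-p)^2+2\,\err_2(\delta)\le\frac12+2\,\err_2(\delta).$$
In the Lottery mechanism, which is not monotone, this probability is 1.

\subsection{Gap Problem}\label{gap section}

To apply Theorem~\ref{intervention theorem} to a monotone mechanism, we encode its votes by uniform digits. Suppose that all $q_v$ are multiples of $r^{-D}$ for some $D\ge 1$. Replace each vote $v$ by $D$ uniform variables with values in $[r]$. Read them as the base-$r$ digits of an integer $z_v$, and put $x_v=1$ iff $z_v\ge(1-q_v)r^D$. The votes obtained in this way have the required distribution. Let $\tilde\gamma(z)=\gamma(x)$. The agenda on digits follows $\pi$ and reads the $D$ digits of each vote in succession. This {\em digit encoding} has the following properties.
\begin{enumerate}
\item[(E1)] The function $\tilde\gamma$ is non-decreasing. The influence of a digit is at most that of its vote, because the digit can change the outcome only if the vote can.
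\item[(E2)] If $q_v\ge1/r$, then leading digit $r-1$ forces $x_v=1$.
\item[(E3)] If $q_v\ge1-1/r$, then each nonzero leading digit forces $x_v=1$.
\end{enumerate}

In Lemmas~\ref{gap lower lemma} and~\ref{reliable lower lemma}, we may assume that such a $D$ exists. Indeed, for a fixed mechanism, the influences and the probabilities of harm and gap are polynomials in the numbers $q_v$. For $\delta'\in(\delta,1)$, round all $q_v$ up to multiples of $r^{-D}$. If $D$ is large, then the assumptions of these lemmas hold with $\delta'$ in place of $\delta$. Let $D\to\infty$ and then $\delta'\to\delta$.

\begin{lemma}\label{gap lower lemma}
Let $M$ be a monotone mechanism in which each agent has at most $k$ votes, all $q_v\ge1/r$, and $\infl(M)\le\delta\in(0,1)$. Then, for $m=r^k$,
$$\gap(M)\ge\harm(M)^m-\err_m(\delta).$$
\end{lemma}
\begin{proof}
Use the digit encoding and let $h=1-\tilde\gamma$. Colour the digits so that, for each agent, the leading digits of her votes have different colours. Follow the history of the votes and stop as soon as some agent can prevent harm. Take the first such agent, and let $\beta$ assign $r-1$ to the leading digits of all her free votes. If there is no such moment, then stop at the end and let $\beta$ be empty.

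In the first case, the profile $x$ is harmless or has a responsible agent, and $h(z[\beta])=0$ by (E2) and Lemma~\ref{prevent lemma}. In the second case, nobody can prevent harm even at the complete profile. So $x$ is harmful, nobody is responsible, and $h(z[\beta])=h(z)=1$. Hence, $\E\,h(z[\beta])=\gap(M)$. Since $\E h=\harm(M)$, the lemma follows from (E1) and Theorem~\ref{intervention theorem}.
\end{proof}

The matching construction uses the tribes function of~\cite{bl85}.

\begin{definition}\label{veto definition}
The {\bf\em Veto mechanism} with parameters $w,b,k\ge1$ has $b$ committees. Each consists of $w$ ordinary members with one vote each and a chair with $k$ votes. A profile is harmless iff all votes of some committee are 1. The ordinary members vote first, committee by committee. Then the chairs vote in the order of their committees.
\end{definition}

\begin{lemma}\label{gap upper lemma}
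For each $p\in(0,1)$, $r\ge2$, and $k\ge1$, there is a $p$-sequence of Veto mechanisms with $k$ votes per chair and all $q_v=1/r$ along which the probability of the gap tends to $p^{r^k}$.
\end{lemma}
\begin{proof}
Let $m=r^k$ and $a=r^{-w}$. A vote can change the outcome only if all other votes of its committee are 1, so $\infl(M)\le a$. Also, $\harm(M)=(1-a/m)^b$.

Call a committee {\em ready} if all its ordinary members voted 1. If some committee is ready and harm occurs, then its chair is responsible. Suppose that no committee is ready under $x$. Then $x$ is harmful, and it stays harmful however the votes of a chair are changed. By Lemma~\ref{prevent lemma}, no chair is responsible. An ordinary member cannot prevent harm before she votes, because all chairs might vote 0. She cannot prevent it afterwards, because $x$ is harmful. Therefore, $\gap(M)=(1-a)^b$.

Take $b=\lceil m\ln(1/p)/a\rceil$ and let $w\to\infty$. Then $\infl(M)\to0$, $\harm(M)\to p$, and $\gap(M)\to p^m$.
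\end{proof}

Lemmas~\ref{gap lower lemma} and~\ref{gap upper lemma} together determine the smallest gap.

\begin{theorem}\label{gap theorem}
Let $p\in(0,1)$, $r\ge2$, and $k\ge1$. Among the $p$-sequences in which each agent has at most $k$ votes and all $q_v\ge1/r$, the least value of $\liminf_j\gap(M_j)$ is $p^{r^k}$. It is attained by fixed-order mechanisms with all $q_v=1/r$.
\end{theorem}

\subsection{Gap and Diffusion Problem}\label{diffusion section}

In this section, each agent has one vote and casts the harmful value 0 with probability at most $1/r$. Fair votes correspond to $r=2$. Let
$$G_r(p)=\frac{rp-1+(1-p)^r}{r-1}.$$
Note that $G_2(p)=p^2$.

\begin{lemma}\label{reliable lower lemma}
Let $M$ be a monotone mechanism with one vote per agent, all $q_v\ge1-1/r$, and $\infl(M)\le\delta\in(0,1)$. Then
$$\gap(M)\ge G_r(\harm(M))-\err_r(\delta).$$
\end{lemma}
\begin{proof}
Write $p=\harm(M)$ and $g=\gap(M)$. Use the digit encoding with a single colour. Stop at the first opportunity, and let $\beta$ assign 0 to the leading digit of the next vote. If there is no opportunity, then stop at the end and let $\beta$ be empty.

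By Lemma~\ref{opportunity lemma}, the second case has probability $g$, and in this case $\tilde\gamma(z)=\tilde\gamma(z[\beta])=0$. In the first case, given the digits read so far, the leading digit of the next vote is uniform. If it is nonzero, then $\tilde\gamma(z)=1$ by (E3). Given that it is zero, $z$ is distributed as $z[\beta]$. Hence,
$$1-p=\frac{r-1}{r}(1-g)+\frac1r\,\E\,\tilde\gamma(z[\beta]).$$
By (E1) and Theorem~\ref{intervention theorem}, $\E\,\tilde\gamma(z[\beta])\ge(1-p)^r-\err_r(\delta)$. Therefore, $(r-1)g\ge rp-1+(1-p)^r-\err_r(\delta)$.
\end{proof}

\begin{definition}\label{endorsement definition}
The {\bf\em Endorsement mechanism} with parameters $w,b\ge1$ has the same agents and the same order as the Veto mechanism with parameters $w,b,1$. A profile is harmful iff all votes of some committee are 0.
\end{definition}

\begin{lemma}\label{reliable upper lemma}
Let $p\in(0,1)$, $r\ge2$, and $b=\lceil r^{w+1}\ln\frac1{1-p}\rceil$, and let all $q_v=1-1/r$. As $w\to\infty$, the Endorsement mechanisms $M$ with parameters $w,b$ form a $p$-sequence along which $\gap(M)\to G_r(p)$ and $\diff(M)\to0$.
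\end{lemma}
\begin{proof}
Let $q=1-1/r$ and $a=r^{-w}$. A vote can change the outcome only if the other $w$ votes of its committee are 0, so $\infl(M)\le a$. By the choice of $b$,
\begin{equation}\label{limits}
1-\harm(M)=(1-a/r)^b\to1-p\qquad\text{and}\qquad(1-a)^b\to(1-p)^r.
\end{equation}
Recall that a committee is open if all its ordinary members voted 0. By Lemma~\ref{opportunity lemma}, an agent is responsible iff harm occurs and, at her turn, every committee other than hers has already cast a vote 1. In this case, all votes of her own committee are 0.

\begin{claim}\label{ordinary claim}
The probability that some ordinary member is responsible is at most $a$.
\end{claim}
\begin{proof-of-claim}
At the turn of such a member, all other committees have started voting. So she belongs to the last committee, which must be open.
\end{proof-of-claim}

\begin{claim}\label{chair claim}
At most one chair is responsible under any profile. The probability that some chair is responsible is
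$$\frac{(1-a/r)^b-(1-a)^b}{r-1}.$$
\end{claim}
\begin{proof-of-claim}
A chair is responsible iff her committee is the last open one, the chairs of all earlier open committees voted 1, and she voted 0. The number $Y$ of open committees is binomial with parameters $b$ and $a$. Given a value $Y\ge1$, some chair is responsible with probability $q^{Y-1}/r=q^Y/(r-1)$. It remains to note that $\E q^Y=(1-a/r)^b$ and $\Prob(Y=0)=(1-a)^b$.
\end{proof-of-claim}

By the two claims, $\diff(M)\le a\to0$. Together with~\eqref{limits}, they also give
$$\gap(M)\to p-\frac{(1-p)-(1-p)^r}{r-1}=G_r(p),$$
as required.
\end{proof}

Combining Lemmas~\ref{reliable lower lemma} and~\ref{reliable upper lemma}, we see that one mechanism is asymptotically optimal for both defects.

\begin{theorem}\label{gap and diffusion theorem}
Let $p\in(0,1)$ and $r\ge2$. Among the $p$-sequences with one vote per agent and all $q_v\ge1-1/r$, the least values of
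$$\liminf_j\gap(M_j)\qquad\text{and}\qquad\liminf_j\big(\gap(M_j)+\diff(M_j)\big)$$
are both equal to $G_r(p)$. They are attained by Endorsement mechanisms with all $q_v=1-1/r$. For fair votes, both values are $p^2$.
\end{theorem}

For a fixed $p$, the value $G_r(p)$ tends to $p$ as $r$ grows. Thus, in this setting, if individual votes for harm are very rare while harm itself is not, then almost all harm falls into the gap.

The Endorsement mechanism makes diffusion unlikely, but not impossible. Following~\cite{jn25}, call a mechanism {\em diffusion-free} if no profile has two responsible agents. The next theorem shows that the small remaining diffusion cannot be avoided.

\begin{theorem}\label{diffusion theorem}
Let $M$ be a monotone diffusion-free mechanism with one vote per agent, all $q_v=1-1/r$, and $\infl(M)\le\delta\in(0,1)$. If $M$ has a harmful profile, then $\harm(M)\ge1-\err_r(\delta)^{1/r}$.
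\end{theorem}
\begin{proof}
Let $t$ be the first opportunity of some history, and let $\sigma'$ extend $\sigma_t$ by assigning 0 to the next vote.

\begin{claim}\label{dictator claim}
The function $\gamma_{\sigma'}$ is identically 0.
\end{claim}
\begin{proof-of-claim}
The function $\gamma_{\sigma_t}$ is not identically 1. For $t=0$, this is an assumption of the theorem. For $t>0$, time $t-1$ would otherwise be an opportunity by monotonicity. Since $t$ is an opportunity, it follows that $\gamma_{\sigma'}$ is not identically 1.

Suppose that $\gamma_{\sigma'}$ is not constant. Among the partial profiles reachable from $\sigma'$ by following the agenda, including $\sigma'$ itself, take a longest one, $\sigma''$, such that $\gamma_{\sigma''}$ is not constant. Both values of the vote $\pi(\sigma'')$ lead to constant functions. By monotonicity, the outcome equals this vote. Any profile that extends $\sigma''$ and assigns 0 to this vote is harmful and has two opportunities, at $\sigma_t$ and at $\sigma''$. By Lemma~\ref{opportunity lemma}, it has two responsible agents, which is a contradiction.
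\end{proof-of-claim}

Use the digit encoding with $D=1$, under which a vote is 0 iff its digit is 0. Take the intervention from the proof of Lemma~\ref{reliable lower lemma}. By Claim~\ref{dictator claim} and Lemma~\ref{opportunity lemma}, we have $\tilde\gamma(z[\beta])=0$ for all $z$. Theorem~\ref{intervention theorem} now gives $(1-\harm(M))^r\le\err_r(\delta)$.
\end{proof}

\subsection{Responsibility for Both Outcomes}\label{both section}

Often, it is not known in advance which decision will turn out to be wrong. Naumov and Tao~\cite{nt25gap} therefore hold an agent responsible for the outcome, whichever it is, if at some moment she had a strategy that guaranteed the other outcome.

\begin{definition}
By $\gap^{\pm}(M)$ we denote the probability of the profiles $x$ such that no agent, at any element of the history of $x$, has a strategy that guarantees the outcome $1-\gamma(x)$.
\end{definition}

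The {\em dual} $M^*$ of a mechanism $M$ has the same agents, the constraint $\gamma^*(x)=1-\gamma(\bar x)$, and the agenda $\pi^*(\sigma)=\pi(\bar\sigma)$. Here, as before, the bar interchanges 0 and 1.

\begin{lemma}\label{dual lemma}
If $M$ is monotone and the votes in $M$ and $M^*$ are fair, then $M^*$ is monotone, $\infl(M^*)=\infl(M)$, $\harm(M^*)=1-\harm(M)$, and $\gap^\pm(M)=\gap(M)+\gap(M^*)$.
\end{lemma}
\begin{proof}
The map $x\mapsto\bar x$ reverses the order of profiles and preserves their distribution. This gives the first three statements. It also takes histories of $M$ to histories of $M^*$, and strategies that guarantee $\gamma=0$ to strategies that guarantee $\gamma^*=1$. Thus, the profiles with $\gamma(x)=1$ contribute $\gap(M^*)$ to $\gap^\pm(M)$. Those with $\gamma(x)=0$ contribute $\gap(M)$.
\end{proof}

\begin{theorem}\label{two-sided theorem}
Let $M$ be a monotone mechanism with one fair vote per agent, $\harm(M)=p$, and $\infl(M)\le\delta\in(0,1)$. Then
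$$\gap^\pm(M)\ge p^2+(1-p)^2-2\,\err_2(\delta)\ge\frac12-2\,\err_2(\delta).$$
For each $p\in(0,1)$, there is a $p$-sequence of fixed-order mechanisms with one fair vote per agent along which $\gap^\pm$ tends to $p^2+(1-p)^2$.
\end{theorem}
\begin{proof}
For the inequality, apply Lemma~\ref{gap lower lemma} with $r=2$ and $k=1$ to $M$ and to $M^*$, and use Lemma~\ref{dual lemma}. For the second statement, take the Endorsement mechanisms of Lemma~\ref{reliable upper lemma} with $r=2$. Then $\gap(M)\to p^2$. The dual $M^*$ is the Veto mechanism with parameters $w,b,1$. By the proof of Lemma~\ref{gap upper lemma}, $\gap(M^*)=(1-2^{-w})^b$, which tends to $(1-p)^2$ by~\eqref{limits}.
\end{proof}

\section{Conclusion}\label{conclusion section}

A designer may want a rule under which sincere votes never backfire, no voter is influential, and somebody answers for the harm. Table~\ref{table:compare} shows that any two of these requirements can be met. We have determined how much of the third must be given up to keep the first two. With one independent fair vote per agent and harm of probability $p$, the smallest limiting gap is $p^2$. Committees whose chairs vote last attain it with vanishing diffusion, and an adaptive order brings no further gain. If both outcomes need a responsible agent, then, in the limit, at least half of all decisions have none.

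Three questions remain open. First, our bounds are asymptotic. The error term decreases slowly and says nothing about boards of a realistic size, and we do not know if it can be made polynomial in the largest influence. Second, for a common bias $q\in(0,1)$ and one vote per agent, Lemma~\ref{gap lower lemma} gives the limiting lower bound $p^{\lceil1/q\rceil}$, but we have found the exact value only when $q$ or $1-q$ is the reciprocal of an integer. Third, for agents with several votes, Theorem~\ref{gap theorem} gives the smallest gap, but not the smallest sum of gap and diffusion.

\end{document}
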